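# HOW NON-UNIFORM CAN A STABLE MINIMUM BE? TIGHT BOUNDS FOR SAM AND SGD UNDER OVERPARAMETERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear stability is often invoked to explain why stochastic gradient descent (SGD) and sharpness-aware minimization (SAM) select minima whose per-example Hessians are similar to one another. The non-uniformity bounds used for this purpose, however, come from a condition that is only sufficient for stability, and they do not involve the size of the model. We ask how non-uniform a stable minimum can actually be as the model grows. We answer this up to universal constants for every Hessian moment, batch size, dimension and perturbation size, and with the exact leading constant for the second moment at large batch size. For SGD with step size $\eta$ and batch size $B$, the classical bound $\sqrt B/\eta$ fails already with two parameters. For a large scalar-output model the correct value is $B^{3/4}/(\sqrt2\,\eta)$. For unnormalized SAM with perturbation size $\rho$ it is $\sqrt{2B/(\eta\rho)}$, and an explicit function describes the crossover. The gap between the two methods thus opens with overparameterization, which we also prove for a two-layer linear network on fixed data.

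## 1 INTRODUCTION

A large neural network can fit its training data in many ways, and an optimizer can only remain at solutions that are stable for its dynamics. What do these solutions have in common?

Wu et al. (2018) proposed two quantities: sharpness, the top eigenvalue of the Hessian, and non-uniformity, which measures how much the Hessian varies across examples. For SGD they obtained the thresholds $2/\eta$ and $\sqrt B/\eta$. Shin et al. (2023) carried this analysis over to SAM (Foret et al., 2021). They introduced third- and fourth-moment versions of non-uniformity and argued that SAM constrains these too. In experiments, they found that non-uniformity falls as the perturbation grows, and that the generalization benefit of SAM rises with the number of parameters.

However, both analyses start by requiring that the expected squared distance to the minimum does not increase in any single step. Stability only requires that it stays bounded, and the two requirements can differ once the Hessians do not commute. Moreover, the resulting thresholds are the same for small and large models, so they cannot describe an effect of overparameterization. We therefore compute the largest non-uniformity that stability itself permits.

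The answer depends on an effective dimension $D\asymp\min\{d,rB\}$, where $d$ is the number of parameters and $r$ bounds the rank of a per-example Hessian. We show that (i) SGD controls Hessian moments up to order exactly two and SAM up to order exactly four, with tight rates in $D$; (ii) for large batches, the squared non-uniformity at a stable minimum of SGD can exceed the classical threshold by a factor of exactly $(1+\sqrt D)/2$; (iii) SAM stops this growth once $\rho\sqrt D$ exceeds $\eta$; (iv) the resulting gap grows with the width of a two-layer network.

## 2 BACKGROUND

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $a\asymp b$ if $a/b$ lies between two positive universal constants, and $a\sim b$ if $a/b\to1$.

### 2.1 SHARPNESS-AWARE MINIMIZATION

At each step, a batch $\xi_t$ of $B$ indices is drawn independently and uniformly with replacement. With $f_{\xi_t}$ the batch average, unnormalized SAM performs

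$$x_{t+1}=x_t-\eta\nabla f_{\xi_t}\big(x_t+\rho\nabla f_{\xi_t}(x_t)\big).\tag{1}$$

The case $\rho=0$ is SGD.

### 2.2 STABILITY AND NON-UNIFORMITY OF MINIMA

**Definition 1.** *(Interpolation) A minimum $x^\star$ is interpolating if $\nabla f_i(x^\star)=0$ and $H_i=\nabla^2f_i(x^\star)\succeq0$ for all $i$.*

We take $x^\star=0$ and assume $\operatorname{rank}H_i\le r$, where $1\le r\le d$. For a model with $r$ outputs at zero squared loss, this holds automatically. It is convenient to put

$$Z=\frac{\eta}{B}H_i\ \ (i\text{ uniform}),\qquad G=Z_1+\dots+Z_B,\qquad \gamma=\frac\rho\eta,\qquad \varphi(h)=h+\gamma h^2,\qquad A=\varphi(G),$$

where the $Z_j$ are independent copies of $Z$. The linearization of (1) is then

$$x_{t+1}=(I-A_t)x_t,\tag{2}$$

with independent copies $A_t$ of $A$.

**Definition 2.** *(Linear stability) The minimum is stable if there is a constant $C$ such that $\mathbb E\|x_t\|^2\le C\|x_0\|^2$ under (2), for all $t$ and $x_0$.*

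**Definition 3.** *(Non-uniformity) Let $H=\frac1n\sum_iH_i$ and $M_k=\frac1n\sum_iH_i^k$. For real $k\ge2$, let $s_k=\lambda_{\max}(M_k-H^k)^{1/k}$. Given $(\eta,\rho,B,d,r)$, let $\bar s_k$ be the supremum of $s_k$ over all $n$ and all stable families $H_1,\dots,H_n$.*

The quantity $s_2$ is due to Wu et al. (2018), and $s_3,s_4$ are due to Shin et al. (2023). In the rescaled variables,

$$s_k^k=\frac{B^{k-1}}{\eta^k}\,\lambda_{\max}\big(B\,\mathbb EZ^k-B(\mathbb EZ)^k\big).\tag{3}$$

Finally, we define the effective dimension $D$ by

$$\frac1D=\frac{\kappa}{d}+\frac1{rB},\qquad \kappa=1-\frac1B.$$

It satisfies $R/2\le D\le R$, where $R=\min\{d,rB\}$.

## 3 MOMENT ANALYSIS OF SAM UNDER OVERPARAMETERIZATION

In this section we determine the order of $\bar s_k$. A small example shows why the dimension matters. Let $\eta=B=1$ and $\rho=0$, and on the basis $e_0,\dots,e_m$ take the $2m$ Hessians

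$$\tfrac12(I+vv^\top),\qquad v=e_0\pm m^{1/4}e_j,\quad 1\le j\le m.$$

Let $a_t$ be the second moment of coordinate $0$ of $x_t$, and let $b_t$ be the sum of the second moments of the other coordinates. Then

$$a_{t+1}=\frac{b_t}{4\sqrt m},\qquad b_{t+1}=\frac{\sqrt m}{4}a_t+\Big(\frac12-\frac1{2\sqrt m}\Big)b_t .$$

Thus $\sqrt m\,a_t+b_t$ contracts by a factor of $3/4$, and the minimum is stable. Yet $s_2^2\ge\sqrt m/4$, whereas the classical threshold is $1$. An error along $e_0$ is amplified into many other directions, and these damp it before much of it returns.

The general analysis rests on two lemmas. The first is the exact criterion of Ma & Ying (2021) and Mulayoff & Michaeli (2024), applied to $A$. For symmetric $X,Y$, let

$$\mathcal Q(X,Y)=\mathbb E\operatorname{tr}\big(A(XY+YX)\big)-\mathbb E\operatorname{tr}(AXAY).$$

**Lemma 4.** *The minimum is stable if and only if $\mathcal Q(X,X)\ge0$ for all $X\succeq0$. In that case $\mathcal Q(X,X)\ge0$ for all symmetric $X$.*

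**Lemma 5.** *At a stable minimum, every unit vector $e$ satisfies, with $\alpha=e^\top Ae$,*

$$\mathbb E\alpha\le2,\qquad \mathbb E\alpha^2\le4,\qquad \mathbb E\operatorname{tr}A^2\le4R,\qquad \mathbb E\|Ae\|^2\le4\sqrt R .$$

These estimates lead to upper bounds on all moments of order at most four, and one family of examples matches them.

**Theorem 6.** *Let $\eta,B,d,r$ be arbitrary. For SGD, $\bar s_2^2\asymp B\sqrt D/\eta^2$, and $\bar s_k=\infty$ for $k>2$. For SAM with $\rho>0$,*

$$\bar s_k^k\asymp B^{k-1}\min\left\{\frac{\sqrt D}{\eta^2\rho^{k-2}},\ \frac{D^{(k-2)/4}}{(\eta\rho)^{k/2}}\right\}\qquad(2\le k\le4),$$

*and $\bar s_k=\infty$ for $k>4$.*

Both lemmas and the theorem are proved in Appendix A. For the integer moments, the orders are as follows.

| | SGD | SAM, $\rho\sqrt D\le\eta$ | SAM, $\rho\sqrt D\ge\eta$ |
|---|---|---|---|
| $\bar s_2^2$ | $B\sqrt D/\eta^2$ | $B\sqrt D/\eta^2$ | $B/(\eta\rho)$ |
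| $\bar s_3^3$ | $\infty$ | $B^2\sqrt D/(\eta^2\rho)$ | $B^2D^{1/4}/(\eta\rho)^{3/2}$ |
| $\bar s_4^4$ | $\infty$ | $B^3\sqrt D/(\eta\rho)^2$ | $B^3\sqrt D/(\eta\rho)^2$ |

Three remarks are in order.

- At equal $\eta$ and $B$, the ratio of $\bar s_2^2$ for SGD to that for SAM is of order $1+\rho\sqrt D/\eta$. It grows with the number of parameters until $d$ reaches $rB$.
- For $B=1$, Shin et al. (2023) extract the bounds $s_3^3\le1/(2\eta^2\rho)$ and $s_4^4\le1/(\eta\rho)^2$ from their sufficient condition. When $r=d$ is large, stable minima exceed both by arbitrarily large factors. Their qualitative claim does hold: SAM controls these moments and SGD does not.
- The effect requires non-commuting Hessians. If the $H_i$ commute, SGD splits into scalar recursions, and $s_2^2\le B/\eta^2$.

## 4 EXACT NON-UNIFORMITY OF SAM UNDER OVERPARAMETERIZATION

We now find the leading constant for $s_2$. For $\tau\ge0$, define

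$$F(\tau)=\max_{y\ge0}\ \frac{2y}{(1+\tau y)\big(1+4y^2(1+\tau y)^2\big)}.\tag{4}$$

This function is continuous, positive and strictly decreasing, with $F(0)=1/2$. Also $\tau F(\tau)\le2$, and the choice $y=\tau^{-3/4}$ shows that $\tau F(\tau)\to2$ as $\tau\to\infty$.

**Theorem 7.** *In each limit below, the remaining parameters may vary arbitrarily.*

*(a) For SGD, as $B\to\infty$,*

$$\bar s_2^2\sim\frac{B}{\eta^2}\cdot\frac{1+\sqrt D}{2}.$$

*(b) For $\rho\ge0$, as $B,d\to\infty$,*

$$\bar s_2^2\sim\frac{B\sqrt D}{\eta^2}\,F\Big(\frac{\rho\sqrt D}{\eta}\Big).$$

*(c) For $\rho>0$, we always have $\bar s_2^2\le 2B/(\eta\rho)$. If $D\to\infty$ and $\rho\sqrt D/\eta\to\infty$, then $\bar s_2^2\sim2B/(\eta\rho)$.*

The proof is in Appendix B.

For $d=1$, part (a) recovers the threshold of Wu et al. (2018), and for every $d\ge2$ it exceeds that threshold. For $r=1$ and $d/B\to\infty$ we have $D\sim B$, so $\bar s_2\sim B^{3/4}/(\sqrt2\,\eta)$.

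The formula in (b) decreases with $\rho$, as the non-uniformity measured by Shin et al. (2023) does. Their bound $s_2^2\le1/(\eta(\eta-2\rho))$ instead increases on $0\le\rho<\eta/2$.

The cap in (c) relies on using the same batch for ascent and descent. If the ascent step uses the full gradient, as in the linear model of Chang & Khanna (2025), the growth in $D$ returns.

**Proposition 8.** *Replace (2) by $x_{t+1}=\big(I-G_t(I+\gamma\,\mathbb EG)\big)x_t$. The supremum of $s_2^2$ over stable minima is then at least $(1+2\gamma)^{-2}$ times the corresponding supremum for SGD.*

We prove this in Appendix C.

## 5 OVERPARAMETERIZATION BY WIDTH

The suprema above range over all families of Hessians. We next fix the data and vary only the width $w$ of a network. Let the inputs $z_1,\dots,z_n$ be the standard basis of $\mathbb R^n$, let the labels $y_i\in\{\pm1\}$ be arbitrary, and let

$$f_i(W_1,W_2)=\tfrac12(W_2W_1z_i-y_i)^2,\qquad W_1\in\mathbb R^{w\times n},\quad W_2\in\mathbb R^{1\times w}.$$

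**Theorem 9.** *Let $B\ge32$, $n\ge16B^2$, $\eta\le1/8$ and $w\ge3$. Over the global minima that are stable for SGD,*

$$\sup s_2^2\asymp\frac B{\eta^2}\sqrt{\min\{w,B\}} .$$

*Every global minimum that is stable for SAM has $s_2^2\le2B/(\eta\rho)$. Such minima exist whenever $\eta(1+2\rho)\le1$.*

The proof is in Appendix D. It also shows that every stable minimum of any model has $s_2^2\le4\sqrt{nB}/\eta^2$. A dataset of size at least of order $B^2$ is therefore needed to reach $s_2\asymp B^{3/4}/\eta$.

## 6 RELATED WORK

Wu et al. (2018) derive their non-uniformity threshold from a sufficient condition that is exact in one dimension. Ma & Ying (2021) characterize the stability of SGD exactly. Their coordinatewise gradient bounds imply $s_2^2\le4Bd/\eta^2$ when $r=1$. Mulayoff & Michaeli (2024) give the critical step size in closed form, and obtain necessary conditions from a rank-one test matrix and from the identity. Our upper bounds use these same two test matrices and, for the exact constants, the cross term between them. Wu et al. (2022) and Dexter et al. (2024) bound the averaged Hessian through noise alignment and data coherence.

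For SAM, Behdin et al. (2023) compute the mean update matrix and require its top eigenvalue to be at most $2/\eta$. The inequality in Theorem 7(c) follows at once from their formula, so our contribution there is its sharpness and the crossover in (b). Zhou et al. (2025), Chang & Khanna (2025) and Deng & Pang (2026) bound the sharpness of stable minima. To our knowledge, the extremal values of $s_k$ in dimension above one had not been determined for either optimizer.

## 7 DISCUSSION

Section 3 concerns the mean-square stability of unnormalized SAM with batches drawn with replacement. Normalized SAM has no linearization at an interpolating minimum and needs a different analysis.

Section 4 gives exact constants for the second moment only. The constants for $s_3$ and $s_4$ remain open.

Section 5 shows that the extremal behavior occurs on the solution set of one network. It does not show that training from a standard initialization reaches these minima. All our comparisons are between worst cases, and we report no experiments.

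## 8 CONCLUSION

We have determined how much Hessian non-uniformity is compatible with linear stability. For SGD, the answer grows with the effective dimension and exceeds the threshold in common use. SAM removes this growth from the second moment and controls higher moments up to order four. In this precise sense, the uniformity that SAM adds over SGD increases with overparameterization.

# A PROOF OF THEOREM 6

Write $\bar G=\mathbb EG$. By independence,

$$\mathbb E[GXG]=\kappa\,\bar GX\bar G+B\,\mathbb E[ZXZ].\tag{5}$$

For a unit vector $e$, with $P=ee^\top$ and $\alpha=e^\top Ae$, we have

$$\mathcal Q(P,P)=2\mathbb E\alpha-\mathbb E\alpha^2,\quad \mathcal Q(P,I)=2\mathbb E\alpha-\mathbb E\|Ae\|^2,\quad \mathcal Q(I,I)=2\mathbb E\operatorname{tr}A-\mathbb E\operatorname{tr}A^2.\tag{6}$$

*Proof of Lemma 4.* The map $\Phi(X)=\mathbb E[(I-A)X(I-A)]$ is self-adjoint on symmetric matrices and preserves positive semidefiniteness. It satisfies $\mathbb Ex_tx_t^\top=\Phi^t(x_0x_0^\top)$ and $\mathcal Q(X,Y)=\langle X,Y-\Phi Y\rangle$.

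The matrices $x_0x_0^\top$ span the symmetric matrices. Stability therefore means that the powers of $\Phi$ are bounded, which is equivalent to $|\langle X,\Phi X\rangle|\le\|X\|_F^2$ for all symmetric $X$. Splitting $X$ into positive and negative parts gives $|\langle X,\Phi X\rangle|\le\langle|X|,\Phi|X|\rangle$. Hence it is enough to check $X\succeq0$. $\square$

*Proof of Lemma 5.* By (6), $(\mathbb E\alpha)^2\le\mathbb E\alpha^2\le2\mathbb E\alpha$, which gives the first two bounds. Since $\operatorname{rank}A\le R$,

$$\mathbb E\operatorname{tr}A^2\le2\mathbb E\operatorname{tr}A\le2(R\,\mathbb E\operatorname{tr}A^2)^{1/2},$$

which gives the third. The fourth follows from $\|Ae\|^2\le\alpha\|A\|_F$ and Cauchy–Schwarz. $\square$

The theorem is proved in three steps.

> **step 1.** Pass from the batch estimates of Lemma 5 to per-example moments.
>
> **step 2.** Introduce a symmetric family of examples and a test for its stability.
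>
> **step 3.** Choose its parameters to match the upper bounds.

**step 1.** Fix a unit vector $e$ and put $\mu_k=B\,\mathbb E\,e^\top Z^ke$. We have $G^2\preceq A^2$ and $\gamma G^2\preceq A$, since $A$ is a function of $G$. By (5) and Lemma 5,

$$\mu_2\le\mathbb E\|Ge\|^2\le\min\{4\sqrt R,\ 2/\gamma\}.\tag{7}$$

Now let $\gamma>0$ and $L=(\mathbb E\|Ge\|^4)^{1/4}$. Then $L^4\le\mathbb E\alpha^2/\gamma^2\le4/\gamma^2$. Independent centered vectors $\zeta_j$ satisfy $\mathbb E\|\sum\zeta_j\|^4\ge\sum\mathbb E\|\zeta_j\|^4$, because the remaining terms in the expansion have nonnegative mean. Applying this to $\zeta_j=(Z_j-\mathbb EZ)e$ and using the triangle inequality in $L^4$,

$$(B\,\mathbb E\|Ze\|^4)^{1/4}\le(\mathbb E\|(G-\bar G)e\|^4)^{1/4}+B^{-3/4}\|\bar Ge\|\le3L.$$

For $X,Y\succeq0$, every term in the expansion of $\operatorname{tr}(X+Y)^4$ is nonnegative. By induction, $\sum_j\operatorname{tr}Z_j^4\le\operatorname{tr}G^4\le\operatorname{tr}A^2/\gamma^2$. Therefore

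$$\mu_4\le B\,\mathbb E\big[\|Ze\|^2\|Z\|^2\big]\le9L^2\,(B\,\mathbb E\operatorname{tr}Z^4)^{1/2}\le36\sqrt R/\gamma^2.$$

Hölder's inequality gives $\mu_k\le\mu_2^{(4-k)/2}\mu_4^{(k-2)/2}$ for $2\le k\le4$. Together with (3) and $R\le2D$, this proves the upper bounds.

**step 2.** Work on the span of $e_0,\dots,e_m$, where $1\le m\le d-1$. All matrices vanish on any remaining coordinates, which do not affect stability. Put $P=e_0e_0^\top$ and $\Pi=I-P$. Let $Z$ have the following law.

- With probability $q_1$, it is a *spike* $h\,uu^\top$, where $u=\sqrt\theta\,e_0\pm\sqrt{1-\theta}\,e_j$. The sign and the index $j\in\{1,\dots,m\}$ are uniform.
- With probability $q_2$, it is an *anchor* $(c/B)P$.
- With probability $q_3$, it is a *bulk* matrix $\lambda\sum_{j\in J}e_je_j^\top$, where $J$ is a uniform subset of $\{1,\dots,m\}$ of size $r'\le\min\{r,m\}$.
- Otherwise it is zero.

Let $N$ be the number of spikes in a batch, and let $p=\mathbb EN=Bq_1$. Put $\alpha=e_0^\top Ae_0$ and $C=\Pi A\Pi$, and define

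$$\omega_P=\frac{\mathbb E\alpha^2}{2\mathbb E\alpha},\qquad\omega_\Pi=\frac{\mathbb E\|C\|_F^2}{2\mathbb E\operatorname{tr}C}.$$

**Lemma 10.** *This law is stable if $\mathcal Q$ is positive definite on $\operatorname{span}\{P,\Pi\}$. That holds whenever $\omega_P+\omega_\Pi<1$.*

*Proof.* The law is invariant under signed permutations of $e_1,\dots,e_m$. The invariant symmetric matrices form $\operatorname{span}\{P,\Pi\}$, so $\Phi$ preserves this span.

Take $X=xP+\Pi\succ0$ with $x=\sqrt{\mathcal Q(\Pi,\Pi)/\mathcal Q(P,P)}$. Positive definiteness gives $\mathcal Q(P,X)>0$ and $\mathcal Q(\Pi,X)>0$. Hence $\Phi(X)\preceq X$, so $\mathbb Ex_t^\top Xx_t$ is nonincreasing.

For the second claim, $A\succeq0$ implies $\|\Pi Ae_0\|^2\le\alpha\|C\|_F$. Since $\mathcal Q(P,\Pi)=-\mathbb E\|\Pi Ae_0\|^2$,

$$\mathcal Q(P,\Pi)^2\le4\omega_P\omega_\Pi\,\mathbb E\alpha\,\mathbb E\operatorname{tr}C<4(1-\omega_P)(1-\omega_\Pi)\,\mathbb E\alpha\,\mathbb E\operatorname{tr}C=\mathcal Q(P,P)\mathcal Q(\Pi,\Pi).\qquad\square$$

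The test is strict, so it survives approximating the $q_i$ by rationals. Every law that passes it is thus a limit of stable finite datasets, and gives a lower bound on $\bar s_k$.

**Lemma 11.** *Let $m=\min\{d-1,rB\}$, $r'=\min\{r,m\}$, $\lambda=cm/(q_3Br')$ and $\varepsilon=\varphi(c)$. Then*

$$\omega_\Pi\le\frac{8\,\mathbb EN^4\,\varphi(h)^2}{m\varepsilon}+\frac{136\,\varepsilon}{q_3^3}.$$

*Proof.* Write $G=S+T$, where $S$ is the sum of the spikes and $T$ is diagonal. The triangle inequality for Schatten norms gives

$$\operatorname{tr}A^2\le2\operatorname{tr}(G^2+\gamma^2G^4)\le16\big[\varphi(\operatorname{tr}S)^2+\operatorname{tr}\varphi(T)^2\big].$$

We use $\varphi(bh)\le\max\{1,b^2\}\varphi(h)$. Since $N$ is an integer and $\varphi(0)=0$, it gives $\varphi(\operatorname{tr}S)\le N^2\varphi(h)$. Also $T_{00}\le c$.

For $j\ge1$ we have $T_{jj}=cN_j/\nu$, where $N_j$ is binomial with mean $\nu=q_3Br'/m\ge q_3$. A binomial variable with mean $\nu$ has fourth moment at most

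$$\nu+7\nu^2+6\nu^3+\nu^4.\tag{8}$$

Thus $\mathbb E\varphi(T_{jj})^2\le16\varepsilon^2/q_3^3$, and

$$\mathbb E\|C\|_F^2\le16\big[\mathbb EN^4\varphi(h)^2+17m\varepsilon^2/q_3^3\big].$$

Finally, $A_{jj}\ge\varphi(G_{jj})$ and Jensen's inequality give $\mathbb E\operatorname{tr}C\ge m\varepsilon$. $\square$

**step 3.** Let $d\ge2$ and use the setting of Lemma 11, in which $m\ge D/2$. Take

$$\varepsilon=\frac1{1500},\qquad\theta=m^{-1/2},\qquad q_2=\frac14,\qquad q_3=\frac12.$$

For any $h$ with $\varphi(h)\ge2\varepsilon\sqrt m$, set $p=\varepsilon^2m/\varphi(h)^2\le1/4$. By (8), $\mathbb EN^4\le4p$, so Lemma 11 gives $\omega_\Pi\le1120\varepsilon$.

Next, $G_{00}\le c+Nh\theta$ and $\|Ge_0\|\le c+Nh\sqrt\theta$. Hence $\alpha\le2[\varepsilon+N^2\theta\varphi(h)]$, and $\mathbb E\alpha^2\le40\varepsilon^2$. Since $\mathbb E\alpha\ge\varphi(c/4)\ge\varepsilon/16$, we get $\omega_P\le320\varepsilon$. The law is stable by Lemma 10.

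The matrix $\mathbb EZ$ is diagonal, and $Z_{00}\neq0$ with probability at most $1/2$. By the Hölder and Jensen inequalities, $(\mathbb EZ_{00})^k\le2^{1-k}\,\mathbb E(Z^k)_{00}$. Consequently,

$$e_0^\top\big(B\,\mathbb EZ^k-B(\mathbb EZ)^k\big)e_0\ \ge\ \tfrac12\,ph^k\theta\ =\ \tfrac12\,\varepsilon^2\sqrt m\,\frac{h^k}{\varphi(h)^2}.\tag{9}$$

For $\gamma=0$, this is $\frac12\varepsilon^2\sqrt m$ when $k=2$, and is unbounded in $h$ when $k>2$. For $\gamma>0$, it is unbounded in $h$ when $k>4$.

For $\gamma>0$ and $2\le k\le4$, take $h=\max\{1/\gamma,\ m^{1/4}\gamma^{-1/2}\}$. Then $\sqrt m\le\varphi(h)\le2\gamma h^2$, so (9) is at least

$$\tfrac18\varepsilon^2\min\big\{\sqrt m\,\gamma^{2-k},\ m^{(k-2)/4}\gamma^{-k/2}\big\}.$$

By (3), this is the required lower bound.

If $d=1$, use the example with $m=1$. It has $\theta=1$ and is diagonal, so the coordinate $e_1$ can be discarded. $\square$

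# B PROOF OF THEOREM 7

We compare $A$ with a sum of independent matrices. Let

$$Y_j=\varphi(Z_j),\qquad\tilde A=Y_1+\dots+Y_B,$$

and let $\tilde{\mathcal Q}$ be the form $\mathcal Q$ with $\tilde A$ in place of $A$. For SGD the two coincide. Identities (5) and (6) apply to $\tilde A$ and its summands.

For a unit vector $e$ and $P=ee^\top$, put

$$a=\mathbb E\,e^\top\tilde Ae,\qquad\chi=2a-\kappa a^2,\qquad v=B\,\mathbb E(e^\top Ye)^2,\qquad V=B\,\mathbb E\|Ye\|^2.$$

Two lemmas prepare the proof.

**Lemma 12.** *There is $z\ge0$ such that*

$$\tilde{\mathcal Q}(P,P)=\chi-v,\qquad\tilde{\mathcal Q}(P,I)\le\chi-V,\qquad\tilde{\mathcal Q}(I,I)\le D-z,\qquad V\le\frac{aD}{rB}+\sqrt{vz}.$$

*Proof.* Put $K=\mathbb E\tilde A$. The first two statements follow from (5), (6) and $\|Ke\|\ge a$.

Let $b_1=D/d$ and $b_2=D/(rB)$, so that $\kappa b_1+b_2=1$. Set $\zeta=(\|Y\|-b_2)_+$ and $z=B\,\mathbb E\zeta^2$. Completing squares over the $d$ eigenvalues of $K$ and the $r$ largest eigenvalues of $Y$ gives

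$$\operatorname{tr}K^2\ge2b_1\operatorname{tr}K-db_1^2,\qquad\operatorname{tr}Y^2\ge2b_2\operatorname{tr}Y-rb_2^2+\zeta^2.$$

Therefore

$$\tilde{\mathcal Q}(I,I)=2\operatorname{tr}K-\kappa\operatorname{tr}K^2-B\,\mathbb E\operatorname{tr}Y^2\le\kappa db_1^2+Brb_2^2-z=D-z.$$

The last statement follows from $\|Ye\|^2\le(b_2+\zeta)\,e^\top Ye$ and Cauchy–Schwarz. $\square$

**Lemma 13.** *Let $D\to\infty$ and $\gamma=O(D^{-1/2})$. Suppose that $A'=A$ or $A'=\tilde A$ satisfies*

$$\sup_{\|x\|=1}\mathbb E(x^\top A'x)^2=O(1),\qquad\mathbb E\operatorname{tr}A'^2=O(D).\tag{10}$$

*Then, uniformly in $e$, the difference $\mathcal Q-\tilde{\mathcal Q}$ is $o(1)$ at $(P,P)$, $o(\sqrt D)$ at $(P,I)$, and $o(D)$ at $(I,I)$.*

*Proof.* Since $0\preceq G\preceq A'$, the matrix $G$ also satisfies (10). As in Lemma 5, both $\|\mathbb EA'^2\|$ and $\|\mathbb EG^2\|$ are $O(\sqrt D)$. Put $U_j=Z_j-\mathbb EZ$, $U=\sum_jU_j$ and $\Sigma=\mathbb EU^2$. Then

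$$\|\bar G\|=O(1),\qquad\operatorname{tr}\bar G^2=O(D),\qquad\|\Sigma\|=O(\sqrt D),\qquad\operatorname{tr}\Sigma=O(D).$$

We have $A-\tilde A=\gamma\Delta$, where $\Delta=\sum_{i\ne j}Z_iZ_j$. Its Hoeffding decomposition is

$$\Delta=\kappa\bar G^2+\kappa(\bar GU+U\bar G)+\Delta_2,\qquad\Delta_2=\sum_{i\ne j}U_iU_j.$$

In $\mathbb E\Delta_2^2$, products belonging to different unordered pairs vanish. The inequality $(X+X^\top)^2\preceq2(XX^\top+X^\top X)$ then gives

$$\mathbb E\Delta_2^2\preceq2\sum_{i\ne j}\mathbb E\,U_iU_j^2U_i\preceq2\|\Sigma\|\Sigma,$$

$$\mathbb E\Delta^2\preceq3\big[\bar G^4+2\bar G\Sigma\bar G+2\|\bar G\|^2\Sigma+2\|\Sigma\|\Sigma\big].$$

So $\|\mathbb E\Delta^2\|=O(D)$ and $\mathbb E\operatorname{tr}\Delta^2=O(D^{3/2})$.

Next let $\Gamma=\mathbb E[Uee^\top U]$. Its trace is $O(\sqrt D)$. Its norm is $O(1)$, because $x^\top\Gamma x\le\mathbb E[(x^\top Gx)(e^\top Ge)]$. Thus

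$$\mathbb E(e^\top\Delta_2e)^2=2B(B-1)\,\mathbb E\langle U_1e,U_2e\rangle^2\le2\|\Gamma\|_F^2=O(\sqrt D).$$

The other two terms of $e^\top\Delta e$ also have second moment $O(\sqrt D)$. Multiplying by $\gamma^2=O(1/D)$, we obtain

$$\mathbb E(e^\top\gamma\Delta e)^2=o(1),\qquad\mathbb E\|\gamma\Delta e\|^2=o(\sqrt D),\qquad\mathbb E\|\gamma\Delta\|_F^2=o(D).$$

The corresponding moments of $A'$ are $O(1)$, $O(\sqrt D)$ and $O(D)$, so Cauchy–Schwarz handles the quadratic terms in (6). For the linear terms, $\mathbb E\gamma\Delta=\gamma\kappa\bar G^2$ has norm $o(1)$ and trace $o(D)$. $\square$

The rest of the proof has four steps.

> **step 1.** Prove (c), using batches with a nearly constant number of spikes.
>
> **step 2.** Prove the upper bound in (b) from the two lemmas and concavity.
>
> **step 3.** Attain that bound with spikes of one size.
>
> **step 4.** Prove (a), including bounded dimension.

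**step 1.** The inequality in (c) follows from (3) and (7).

For the lower bound, fix $\delta\in(0,1/2)$ and use the setting of Lemma 11 with $q_1=1/(1+\delta B)$, $q_2=0$ and $q_3=1-q_1$. Then

$$q_3\ge\delta/2,\qquad 1/2\le p\le1/\delta,\qquad\operatorname{Var}N=\delta p^2.$$

By (8) and Lemma 11, we can choose $\varepsilon>0$ and then $\varepsilon'>0$, depending only on $\delta$, such that $\varphi(c)=\varepsilon$ and $\varphi(h)=\varepsilon'\sqrt m$ give $\omega_\Pi\le\delta$.

Put $a_0=2(1-2\delta)$ and $\theta=a_0/(p\varphi(h))$. Since $m\to\infty$, we have $\theta\to0$. If $u_1,\dots,u_N$ are the spike directions in the batch, then

$$\alpha=\frac{a_0N}{p}+\gamma h^2\theta\sum_{i\ne j}\langle u_i,u_j\rangle.$$

Here $\gamma h^2\theta\le4$, and independent spikes satisfy $\mathbb E\langle u_i,u_j\rangle^2\le\theta^2+1/m$. The second term therefore has second moment at most $16\,\mathbb EN^4(\theta^2+1/m)\to0$. It follows that

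$$\omega_P\to(1-2\delta)(1+\delta)<1-\delta,$$

so the law is eventually stable by Lemma 10.

Finally, $\gamma\varphi(h)\to\infty$ forces $\gamma h\to\infty$. Hence

$$B\,\mathbb E\|(Z-\mathbb EZ)e_0\|^2=ph^2\theta(1-q_1\theta)\sim\frac{a_0h^2}{\varphi(h)}\sim\frac{a_0}\gamma.$$

Letting $\delta\to0$ proves (c).

**step 2.** In (b) we have $D\to\infty$. By passing to subsequences, we may assume $\gamma\sqrt D\to\tau\in[0,\infty]$. The case $\tau=\infty$ follows from (c) and the asymptotics of $F$. So let $\tau<\infty$.

Take any sequence of stable minima and unit vectors $e$. Lemma 5 gives (10) for $A$. It also gives $0\le a\le2$, because $\mathbb E\tilde A\preceq\mathbb EA$. Pass to a subsequence with $a\to a_0$.

By Lemma 4, $\mathcal Q(P,I)^2\le\mathcal Q(P,P)\mathcal Q(I,I)$. Lemmas 12 and 13 then give

$$V\le\sqrt{(\chi-v+o(1))(D-z+o(D))}+o(\sqrt D),\qquad V\le\sqrt{vz}+2,$$

where both factors under the first root are nonnegative. Adding the two inequalities and applying Cauchy–Schwarz,

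$$V/\sqrt D\le\tfrac12\sqrt{a_0(2-a_0)}+o(1).\tag{11}$$

Define $\psi_\gamma$ on $[0,\infty)$ by $\psi_\gamma(h+\gamma h^2)=h/(1+\gamma h)$. It is increasing and concave, being a composition of two such functions. It satisfies $Z^2=Y\psi_\gamma(Y)$ and $\psi_\gamma(\ell\sqrt D)=\sqrt D\,\psi_{\gamma\sqrt D}(\ell)$.

The positive measure defined by $g\mapsto B\,\mathbb E\,e^\top Yg(Y)e$ has mass $a$ and first moment $V$. If $a_0>0$, Jensen's inequality gives $B\,\mathbb E\|Ze\|^2\le a\psi_\gamma(V/a)$. By (11),

$$\limsup\frac{B\,\mathbb E\|Ze\|^2}{\sqrt D}\le a_0\psi_\tau(\ell),\qquad\ell=\frac12\sqrt{\frac{2-a_0}{a_0}}.$$

Here $a_0=2/(1+4\ell^2)$. Substituting $\ell=y(1+\tau y)$ turns $a_0\psi_\tau(\ell)$ into the expression maximized in (4), so it is at most $F(\tau)$.

If $a_0=0$, then $B\,\mathbb E\|Ze\|^2\le V=o(\sqrt D)$. In both cases, (3) gives the upper bound in (b).

**step 3.** Let $y>0$ attain $F(\tau)$, and fix $\sigma\in(0,1)$. Put

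$$\ell=y(1+\tau y),\qquad a_0=\frac2{1+4\ell^2},\qquad\chi_0=a_0(2-a_0)=4a_0^2\ell^2.$$

Use the family of Appendix A with $m=d-1$, $r'=\min\{r,m\}$, $q_2=0$, $q_3=1-q_1$, and

$$h=y\sqrt D,\qquad p=\frac{\sigma}{2\ell^2},\qquad\theta=\sqrt{\frac{\chi_0}D},\qquad\varphi(\lambda)=\frac D{r'B}.$$

Then $\varphi(h)\sim\ell\sqrt D$. We also have $\mathbb E\tilde A=aP+b\Pi$, where

$$a=p\theta\varphi(h)\to\sigma a_0,\qquad mb=q_3D+p(1-\theta)\varphi(h)\sim D.$$

Since $m\sim d$ and $r'\sim r$, we have $\kappa/m+1/(r'B)\sim1/D$. Thus (5) gives

$$\mathbb E\operatorname{tr}\tilde A^2=\kappa(a^2+mb^2)+\frac{q_3D^2}{r'B}+p\varphi(h)^2\sim(1+\sigma/2)D.$$

We check the remaining part of (10) for $\tilde A$. Since $D\le d\le2m$, we have $\|\mathbb E\tilde A\|=O(1)$. For a unit vector $x$, the bulk contributes at most $2\|\mathbb E\tilde A\|$ to $B\,\mathbb E(x^\top Yx)^2$, because $\varphi(\lambda)\le2$. The spikes contribute at most $8p\varphi(h)^2(\theta^2+1/m)=O(1)$.

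Lemma 13 therefore applies. Computing $\tilde{\mathcal Q}$ from (5) and (6), we find

$$\mathcal Q(P,P)\to2\sigma a_0-\sigma^2a_0^2-\frac{\sigma\chi_0}2\ \ge\ \frac{\sigma\chi_0}2,\qquad\frac{\mathcal Q(P,I)}{\sqrt D}\to-\frac{\sigma\sqrt{\chi_0}}2,\qquad\frac{\mathcal Q(I,I)}D\to1-\frac\sigma2.$$

The limiting $2\times2$ matrix has positive diagonal and determinant at least $\sigma(1-\sigma)\chi_0/2>0$. By Lemma 10, the law is eventually stable. Moreover,

$$B\,\mathbb E\|(Z-\mathbb EZ)e_0\|^2=ph^2\theta(1-q_1\theta)\sim\sigma\,\frac{a_0y^2}{\ell}\sqrt D=\sigma F(\tau)\sqrt D.$$

Letting $\sigma\to1$ proves (b).

**step 4.** For SGD we have $\mathcal Q=\tilde{\mathcal Q}$, so stability and Lemma 12 give

$$V-\chi\le\sqrt{(\chi-v)(D-z)},\qquad V-\frac{aD}{rB}\le\sqrt{vz}.$$

Adding these gives $2V\le\chi+aD/(rB)+\sqrt{\chi D}$. For $B\ge2$, we use $\chi\le1/\kappa$, $a\le2$ and $D\le rB$ to obtain

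$$\frac{\eta^2\bar s_2^2}{B}\le\frac{B}{B-1}\cdot\frac{1+\sqrt D}2+\sqrt{\frac DB}.$$

This is the upper bound in (a).

For the lower bound, pass to a subsequence on which $d\to\infty$ or $d$ is constant. The first case is (b) with $\rho=0$. In the second case $D\to d$. Fix $\sigma\in(0,1)$ and use the family with $m=d-1$, $r'=1$, $q_2=q_3=1/4$, and

$$\theta=d^{-1/2},\qquad h=\sigma(d+\sqrt d)/2,\qquad p=1/h.$$

For $d=1$, omit the bulk and all terms involving $\Pi$ or $m$.

The spikes contribute $\theta P+\frac{1-\theta}m\Pi\preceq I$ to $\bar G$. Choose $c\le4$ and $\lambda\le4m/B$ so that $\bar G=I$. For $X=x_1P+x_2\Pi$, identity (5) gives, as $B\to\infty$,

$$\mathcal Q(X,X)\to\|X\|_F^2-h\big(\theta x_1+(1-\theta)x_2\big)^2\ \ge\ \Big[1-h\Big(\theta^2+\frac{(1-\theta)^2}m\Big)\Big]\|X\|_F^2=(1-\sigma)\|X\|_F^2.$$

The law is thus eventually stable, and

$$B\,\mathbb E\|(Z-\mathbb EZ)e_0\|^2\ge h\theta-\frac1B\to\sigma\,\frac{1+\sqrt d}2.$$

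Letting $\sigma\to1$ finishes the proof. $\square$

# C PROOF OF PROPOSITION 8

Let $\hat Z$ be a law that is stable for SGD. Put

$$K=\varphi^{-1}(B\,\mathbb E\hat Z),\qquad L=(I+\gamma K)^{1/2},\qquad Z=L^{-1}\hat ZL^{-1}.$$

Lemma 5 gives $K\preceq2I$, so $\|L\|^2\le1+2\gamma$. The new matrices are positive semidefinite with unchanged ranks, and $\mathbb EG=K$.

Under the modified dynamics, $Lx_{t+1}=(I-LG_tL)\,Lx_t$. This is SGD for $\hat Z$, so the new law is stable. For a unit vector $\hat e$ and $e=L\hat e/\|L\hat e\|$,

$$\|(Z-\mathbb EZ)e\|\ge\|L\|^{-2}\,\|(\hat Z-\mathbb E\hat Z)\hat e\|.$$

Squaring and taking expectations proves the claim. $\square$

# D PROOF OF THEOREM 9

At a global minimum, $H_i=g_ig_i^\top$, where $g_i$ is the gradient of $W_2W_1z_i$ with respect to the parameters. The Gram matrix of the $g_i$ is

$$W_1^\top W_1+\|W_2\|^2I.$$

It determines the $g_i$ up to an isometry, and hence determines both stability and $s_2$.

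> **step 1.** Prove the upper bounds.
>
> **step 2.** Embed the example of Appendix A in the network.
>
> **step 3.** Show that the additional parameters preserve its stability.

**step 1.** Consider a minimum that is stable for SGD. Let $E$ be the projector onto the $w$ coordinates of $W_2$. Then $\operatorname{tr}Z=\zeta+b$, where $\zeta=\operatorname{tr}(EZ)$ and $b=\eta\|W_2\|^2/B>0$.

Since $Z$ has rank one, (5) and Lemma 4 with $X=E$ give

$$B\,\mathbb E\zeta^2\le2\operatorname{tr}(\bar GE)\le4w.$$

With $X=I$ they give $b\,\mathbb E\operatorname{tr}Z\le\mathbb E(\operatorname{tr}Z)^2\le2\,\mathbb E\operatorname{tr}Z$, so $b\le2$.

For a unit vector $e$, Lemma 5 gives $B\,\mathbb E\,e^\top Ze\le2$ and $B\,\mathbb E(e^\top Ze)^2\le4$. Therefore

$$B\,\mathbb E\|Ze\|^2=B\,\mathbb E\big[(\zeta+b)\,e^\top Ze\big]\le4\sqrt w+4.$$

By (7), the same quantity is at most $4\sqrt B$. This proves the upper bound for SGD.

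The bound for SAM is Theorem 7(c). For existence, let $W_2=(0,\dots,0,1)$, and let the only nonzero row of $W_1$ be its last, equal to $y^\top$. Then $\|g_i\|^2=2$, so $\|A\|\le\varphi(2\eta)=2\eta(1+2\rho)\le2$, and the minimum is stable.

For the remark after the theorem, consider any stable family. Apply $B\,\mathbb E(e^\top Ze)^2\le4$ to a top eigenvector of each $H_i$. This gives $\|Z\|\le2\sqrt{n/B}$, and so $B\,\mathbb E\|Ze\|^2\le4\sqrt{n/B}$ for every unit vector $e$.

**step 2.** Let $m=\min\{w-2,B\}$. Take the stable law from step 3 of Appendix A on $\mathbb R^{m+1}$, with $\gamma=0$, $r=1$ and $h=2\varepsilon\sqrt m$. Then $p=1/4$, and all its probabilities are multiples of $1/(8mB)$.

Let $n'\ge n/2$ be the largest multiple of $16mB$ not exceeding $n$. Realize the law on $n'$ examples, so that each matrix occurs an even number of times, and assign the zero matrix to the other examples. Call the resulting law $Z'$, and let $\beta=n'/n$.

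By (5), the new form $\mathcal Q(X,X)$ is at least $\beta$ times the old one, so $Z'$ is stable. The mean is multiplied by $\beta$, and the variance by at least $\beta$. By (9),

$$B\,\mathbb EZ'\succeq\frac\varepsilon8I,\qquad B\,\mathbb E\|(Z'-\mathbb EZ')e_0\|^2\ge\frac{\varepsilon^2\sqrt m}4.\tag{12}$$

Write the $i$-th matrix of $Z'$ as $(8\eta/B)v_iv_i^\top$. Pair up equal nonzero matrices, and choose the signs of the $v_i$ within each pair so that $\sum_iy_iv_i=0$. The matrix $V=[v_1,\dots,v_n]$ then satisfies $Vy=0$ and

$$VV^\top\succeq\frac{n\varepsilon}{64\eta}I\succeq I,$$

where we used $n\ge16\cdot32^2$ and $\eta\le1/8$.

Let $\Theta$ be the projector onto the row space of $V$. Then $V^\top V-\Theta$ is positive semidefinite with rank at most $w-1$. It therefore equals $\tilde V^\top\tilde V$ for some $\tilde V\in\mathbb R^{(w-1)\times n}$. Set

$$W_1=\begin{pmatrix}\tilde V\\y^\top\end{pmatrix},\qquad W_2=(0,\dots,0,1).$$

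This is a global minimum. Its Gram matrix is $V^\top V+\Xi^2$, where $\Xi=(I-\Theta+yy^\top)^{1/2}$. We may therefore take $g_i=(v_i,\Xi z_i)$, and we have $V\Xi=0$ and $\|\Xi z_i\|^2\le2$.

Testing $M_2-H^2$ on $(e_0,0)$ and using (12) gives

$$s_2^2\ge\frac{\varepsilon^2B\sqrt m}{256\,\eta^2},\qquad m\ge\frac13\min\{w,B\}.$$

**step 3.** Let $G_{(1)},G_{(2)}$ be the diagonal blocks of $G$ in this decomposition. Because $V\Xi=0$, the mean $\bar G$ is block diagonal.

SGD is stable for $8G_{(1)}$ by construction. It is stable for $8G_{(2)}$ because $\|8G_{(2)}\|\le16\eta\le2$. By Lemma 4,

$$\mathbb E\operatorname{tr}(G_{(j)}XG_{(j)}X)\le\tfrac14\operatorname{tr}(\bar G_{(j)}X^2),\qquad j=1,2.$$

Any $X\succeq0$ with diagonal blocks $X_1,X_2$ satisfies $X\preceq2(X_1\oplus X_2)$. Since $\operatorname{tr}(GXGX)=\|G^{1/2}XG^{1/2}\|_F^2$, it follows that

$$\mathbb E\operatorname{tr}(GXGX)\le8\sum_{j=1}^2\mathbb E\operatorname{tr}(G_{(j)}X_jG_{(j)}X_j)\le2\sum_{j=1}^2\operatorname{tr}(\bar G_{(j)}X_j^2)\le2\operatorname{tr}(\bar GX^2).$$

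By Lemma 4, the minimum is stable for SGD. $\square$
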